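# Ideal MDL Oscillates on Every Universal Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal minimum description length (MDL) estimator selects, among all computable measures, one that minimizes its own Kolmogorov complexity plus the code length of the data. We prove that it is inductively inconsistent for every universal machine: it changes its mind infinitely often on some sequence that is eventually zero. No computable tolerance tending to zero prevents this. We also determine how much the choice of machine matters on all noncomputable sequences. For one universal machine, the estimator converges on a noncomputable sequence exactly when that sequence is Martin-Löf random for some computable measure. For another, it converges on no sequence at all.

## 1 Introduction

The MDL principle is meant to deliver both predictions and an explanation of the data. For countable classes containing the true measure, its predictions converge almost surely [PH05, Hut09]. The explanation, that is, the selected model, is harder to control. It converges for deterministic models by enumeration [Gol67], for i.i.d. models [BC91], and for certain classes of product measures [PH04]. Poland and Hutter [PH04] gave two measures between which MDL alternates forever along a common atom. Leike and Hutter [LH14] showed that every measure $P$ with enough entropy has a rival $Q$ such that the martingale $Q/P$ crosses $1$ infinitely often with high probability. So MDL fails to converge on the class $\{P,Q\}$.

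In these counterexamples the class and the code lengths are chosen to defeat the estimator. They leave open what happens to *ideal MDL*, where, in the spirit of [VL00], the class contains all computable measures and the code length is Kolmogorov complexity. An oscillating pair proves nothing here, since a third model, such as a mixture of the two, may beat both. Moreover, the complexities are fixed only up to an additive constant, while the oscillations tend to zero.

Nearby results do not decide the question. No computable learner identifies all computable measures in the limit [BFMS14], but learners with a high oracle do [BFS18], and ideal MDL is not required to be computable. Milovanov [Mil20] proved that a variant with a tripled complexity penalty selects only finitely many different models on each random sequence. This does not prevent it from alternating among them.

In Section 4 we prove the main result: for *every* universal machine, ideal MDL fails to converge on some sequence $u000\ldots$. The point mass on this sequence is computable, so MDL fails with probability one under a measure in its own class. The proof is a game against the machine, in the tradition of Gács [Gác83]. Section 3 describes one round, which creates infinitely many oscillations unless the machine intervenes. Section 4 shows that the machine cannot afford to intervene every time.

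Noncomputable data behaves differently. In Section 5 we perturb an effective family of measures so that no two of them trade places infinitely often on a noncomputable sequence that is random for both. In Section 6 this yields a universal machine that identifies a correct model on every noncomputable sequence that has one. There we also construct a universal machine that identifies nothing.

## 2 Strings, Measures, and Machines

The alphabet is $\{0,1\}$, the empty string is $\epsilon$, and $u\sqsubseteq v$ means that $u$ is a prefix of $v$. We write $\Gamma_u$ for the set of infinite extensions of $u$ and abbreviate $P(\Gamma_u)$ to $P(u)$. Logarithms are binary. A *semimeasure* is a function $\nu\ge0$ on strings with $\nu(\epsilon)\le1$ and $\nu(u)\ge\nu(u0)+\nu(u1)$. The computable probability measures are exactly the lower semicomputable semimeasures for which equality always holds.

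**Definition 1 (Machine).** A *machine* $U$ is a partial computable map from a prefix-free set of programs $p$ to indices of lower semicomputable semimeasures $U_p$. A program is *total* if $U_p$ is a probability measure. For a computable measure $Q$, let $K_U(Q):=\min\{|p| : U_p=Q\}$. The machine is *universal* if $K_U\le K_V+O(1)$ for every machine $V$.

**Definition 2 (Ideal MDL).** Let
$$L_U(Q,u):=K_U(Q)-\log Q(u),\qquad \mathrm{MDL}_U^u:=\arg\min_Q L_U(Q,u),$$
where $Q$ ranges over all computable probability measures. We say that $\mathrm{MDL}_U$ *settles* on a sequence $v$ if a single $Q$ minimizes $L_U(\cdot,v_{1:t})$ for all large $t$.

If $\mathrm{MDL}_U$ does not settle, it diverges under every tie-breaking rule. In our positive result the minimizer will eventually be unique.

The *score* of a program is $R_p(u):=2^{-|p|}U_p(u)$. By Kraft's inequality, $\sum_pR_p(\epsilon)\le1$. A total program *leads* at $u$ if no total program has a larger score there. The minimizers of $L_U(\cdot,u)$ are the measures of the leading programs.

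Enumerating $U_p$ gives lower bounds on its values. It also gives upper bounds, since the values on strings of one length sum to at most $1$. An inequality is *verified* once it follows from the bounds found so far. A verified inequality is true whether or not the programs involved are total. For total programs the bounds converge to the true values, so every true strict inequality used below is eventually verified.

Throughout, *random* means Martin-Löf random, and $\mathit{KP}$ is the prefix complexity of strings.

**Theorem 3 (Standard facts on randomness [DH10, SUV17]).** *Let $P$ be a computable measure.*

(a) *A sequence $v$ is $P$-random iff $\nu(v_{1:t})=O(P(v_{1:t}))$ for every lower semicomputable semimeasure $\nu$.*

(b) *A sequence $v$ is $P$-random iff $\mathit{KP}(v_{1:t})\ge-\log P(v_{1:t})-O(1)$.*

(c) *If uniformly effectively open sets have summable $P$-measures, then each $P$-random sequence lies in only finitely many of them.*

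A *partial rational measure* is an algorithm that outputs positive rational values $P(u)$ one level at a time, with $P(\epsilon)=1$ and $P(u)=P(u0)+P(u1)$. Here level $t$ consists of the strings of length $t$. It is *total* if it outputs every level. Otherwise we regard it as a semimeasure that vanishes on the missing levels. The *rare symbol* at $u$ is the one with smaller conditional probability, or $0$ in case of a tie. The other symbol is *common*.

**Lemma 4 (Rational versions; cf. [JL95]).** *From an index of a lower semicomputable semimeasure $\nu$ one can compute a partial rational measure $P$ that is total iff $\nu$ is a probability measure. In that case $P\ge\nu/4$.*

The proof is in the appendix.

## 3 Duels

Fix a universal machine $U$ and a computable sequence of nonnegative rationals $\alpha_t\to0$. Let $C$ be a power of two, to be chosen in Section 4, and put
$$B:=32C,\qquad n:=4B,\qquad q:=2^{-n-1},\qquad \kappa:=\frac q2,\qquad \delta:=\frac{q}{160B}.$$

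A *duel* is a computable procedure. Its inputs are a string $x$, a rational *stake* $\ell>0$, a depth $D$, and a rational $\zeta>0$. It builds two probability measures $\pi_i$ and $\pi_j$ concentrated on $\Gamma_{x1}$, one level per stage, while enumerating the semimeasures $U_p$. We call $i$ and $j$ the two *sides*.

**Stopping.** A program $p$ is *noticed* once the enumerated lower bounds show that
$$R_p(x)>\kappa\ell\qquad\text{and}\qquad\sum_{|y|=D}U_p(y)>1-\zeta .$$
A noticed program is *listed* once $R_p(x)>\ell/4$ is verified. Listed programs are numbered in order of appearance. The duel stops as soon as one of the following is verified.

- *Expense:* $\sum_{p\text{ noticed}}R_p(x)>B\ell$.
- *Deviation:* for some noticed $p$ and some level $d>|x|$ already built,
$$\sum_{y\sqsupseteq x,\ |y|=d}\left|\frac{R_p(y)}{R_p(x)}-\pi_a(y)\right|>\delta\qquad\text{for both }a\in\{i,j\}.$$

**The two measures.** The measure $\pi_i$ puts mass $1/2$ on the sequence $x100\,0^\omega$, and $\pi_j$ puts mass $1/2$ on $x101\,0^\omega$. For each $T\in\{0,1\}^n$, both put mass $q$ on the string $x11T$. We call $x11T0^\omega$ *track $T$*.

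At each stage the mass at the current tip $y$ of a track moves to $y0$, unless a leak has been ordered. A *leak* of size $\eta$ from side $a$ sends $\eta$ of the mass of $\pi_a$ to $y1$ instead, after which that mass follows zeros forever. Alternating losses along an atom also drive the example in [PH04]. Here they must be steered by the unknown machine.

**The controllers.** Each track has a controller, which runs in parallel with the construction. It reads $T$ as a subset of $\{1,\dots,n\}$ and guesses that exactly the listed programs with these numbers are total. If $T$ is empty it does nothing. Otherwise it waits for these programs to be listed, and we identify $T$ with them. For each $p\in T$ it waits to verify $R_p(x100)>R_p(x101)$ or the reverse, and assigns $p$ to side $i$ or $j$ accordingly.

It then runs rounds $k=1,2,\dots$, whose *targets* cycle through $T$. Let $p$ be the target of round $k$ and $\eta_k:=\delta2^{-k}$. The round repeats the following test. Wait for a new tip $y$, beyond all earlier leaks, with $\alpha_{|y|}\le\eta_k/B$. Then wait until one of the following is verified.

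1. $R_s(y)>R_p(y)+\eta_k\ell$ for some $s\in T$. Then the round ends.
2. $R_p(y)>R_s(y)-2\eta_k\ell$ for all $s\in T$. Then order a leak of size $\eta_k$ from the side of $p$. If that side has too little mass left on the track, the controller halts.

Thus the controller drains the side of its target until the target is overtaken.

**Lemma 5 (An endless duel forces oscillation).** *Suppose the duel never stops. Suppose also that for each side $a$ there are a total program and a constant $c\ge1$ such that the program has score $c\ell\pi_a(y)$ at every $y\sqsupseteq x$. Then there is a track $v$ such that for every total program $p$,*
$$\max_{s\text{ total}}R_s(v_{1:t})>2^{\alpha_t}R_p(v_{1:t})\qquad\text{for infinitely many }t.$$

*Proof.* Put $c_p:=R_p(x)/\ell$. Since expense is never verified, the $c_p$ of the noticed programs sum to at most $B$. Hence at most $n$ programs are listed.

Every total $p$ with $c_p>\kappa$ is noticed. For such $p$, the sums in the deviation condition are nondecreasing in $d$, and deviation is never verified. So there is a side $a$ for which the signed measure
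$$e_p:=R_p/\ell-c_p\pi_a\quad\text{on }\Gamma_x$$
has total variation norm at most $c_p\delta$.

Let $T$ be the set of total listed programs, and let $v$ be its track. The set $T$ contains the two programs in the hypothesis. Since $\delta<1/4$, the controller finds the correct side of each member. The measure $E:=\sum_{p\in T}|e_p|$ has mass at most $B\delta$.

For $y$ on the track, let $\Delta(y)$ be the largest value of $R_p(y)/\ell$ among members of $T$ on side $i$, minus the largest on side $j$.

*Claim 1: One side keeps mass at least $3q/4$ along the whole track.* Let $y\sqsubseteq y'$ lie on the track and put $\varepsilon:=E(\Gamma_y\setminus\Gamma_{y'})$. Suppose that between them side $i$ leaks a total of $\lambda$ and side $j$ leaks nothing. Since $1/4\le c_p\le B$ on $T$,
$$\Delta(y)-B\lambda-\varepsilon\ \le\ \Delta(y')\ \le\ \Delta(y)-\lambda/4+\varepsilon.\tag{1}$$

Suppose further that $y$ is a tested tip and that these leaks belong to round $k$. If $\lambda>0$, the last of them was ordered at a tested tip with $\Delta>-2\eta_k$. Applying (1) from that tip gives
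$$\Delta(y')\ge-2B\eta_k-\varepsilon.\tag{2}$$
Hence $|\Delta(y')|\le\Delta(y')+4B\eta_k+2\varepsilon$, and by (1),
$$|\Delta(y')|\le|\Delta(y)|-\lambda/4+4B\eta_k+3\varepsilon.\tag{3}$$
Inequality (3) also holds if $\lambda=0$, and with the sides exchanged.

If some side never leaks, the claim is clear. Otherwise, say side $i$ leaks first, and let $y^*$ be the tested tip at which the first leak from side $j$ is ordered. Then $\Delta(y^*)\le\delta$, and (2) gives $\Delta(y^*)\ge-3B\delta$. Sum (3) over the rounds from $y^*$ on, using $\sum_k\eta_k=\delta$. The leaks from $y^*$ on total at most
$$4(3B\delta+4B\delta+3B\delta)=q/4 .$$
So side $j$ keeps mass $3q/4$.

By Claim 1 and the hypothesis, some member of $T$ has score at least $3q\ell/4$ everywhere on the track.

*Claim 2: Every round ends.* Each test terminates, since the members of $T$ are total and at least one of the two alternatives is true. If a leak is ordered at $y$ for a target $p$ on side $a$, then
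$$c_p\pi_a(y)\ge3q/4-2\eta_k-B\delta\ge q/2 .$$
So $\pi_a(y)\ge q/(2B)>\eta_k$, and the controller never halts. An endless round would leak infinite mass, which is impossible.

Each $p\in T$ is the target of infinitely many rounds. Since $R_p\le B\ell$ on the track, each such round ends at a tip $y$ where
$$R_s(y)>(1+\eta_k/B)R_p(y)\ge2^{\alpha_{|y|}}R_p(y)\qquad\text{for some }s\in T.$$

Finally, let $p\notin T$ be total. Either $c_p\le\kappa$, or $p$ is noticed and $c_p\le1/4$. In both cases its score on the track beyond $x11T$ is at most $\max\{\kappa,\,q/4+B\delta\}\,\ell=q\ell/2$. So it is beaten by a factor of at least $3/2$, which exceeds $2^{\alpha_t}$ for large $t$. ∎

## 4 Indefinitely Oscillating Estimators

**Theorem 6 (Ideal MDL is inductively inconsistent).** *Let $U$ be any universal machine, and let $\alpha_t\to0$ be a computable sequence of nonnegative rationals. There is a string $u$ such that, for $v=u0^\omega$ and every computable measure $Q$,*
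$$L_U(Q,v_{1:t})>\min_{Q'}L_U(Q',v_{1:t})+\alpha_t\qquad\text{for infinitely many }t.$$
*In particular, $\mathrm{MDL}_U$ does not settle on $v$.*

*Proof.* Let $G$ be the least power of two exceeding $800C/(\delta^2\kappa)$, and put
$$\sigma:=1/G,\qquad m:=2G^G,\qquad w:=1/(Cm).$$
We enumerate semimeasures $Q_1,\dots,Q_m$, called *players*, by pushing a unit of mass for each down the binary tree.

At any time there is a finite prefix-free *frontier*. Each frontier node $y$ has a weight $\mu(y)>0$, a *generation* $g\le G$, and a set of *present* players. The weights sum to $1$. A present player is either *waiting* or *promoted*, and the waiting players are arranged in pairs. We maintain
$$Q_a(y)=\begin{cases}\sigma^{-g}\mu(y)&\text{if $a$ is waiting at $y$,}\\ \sigma^{-g-1}\mu(y)&\text{if $a$ is promoted at $y$.}\end{cases}\tag{4}$$
Initially the frontier is $\{\epsilon\}$, in generation $0$, with all players waiting. To *move* a node $y$ to an extension $y'$ means that $y'$ replaces $y$ with the same data, and all present players send their mass at $y$ to $y'$.

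Whenever a node of generation less than $G$ has no waiting player, it enters the next generation. Its promoted players then become waiting and are paired. If one is left over, it *retires*: it ceases to be present, and its mass at this node follows zeros forever, one level per stage.

For the $\tau$-th duel, $\tau=1,2,\dots$, choose a frontier node $x$ of least generation $g<G$ and a waiting pair $(i,j)$ at $x$. We call $x$ a *station* of generation $g$. Run a duel at $x$ with
$$\ell(x):=w\sigma^{-g}\mu(x),\qquad\zeta:=2^{-\tau-1},\qquad D:=\tau+2+\max\{|y|:y\text{ in the frontier}\}.$$
For $a\in\{i,j\}$, set $Q_a(y):=Q_a(x)\pi_a(y)$ on the strings $y\sqsupseteq x$ built by the duel. At every stage, also move each other frontier node $y$ at which $i$ or $j$ is present to $y0$.

If the duel stops, take two further steps and then update the generations.

1. *Split.* Add a last level on which $\pi_i$ always appends $0$ and $\pi_j$ always appends $1$. Their supports on this level are disjoint. Replace $x$ by $x0$ and these two supports, and distribute the weight $\mu(x)$ according to
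$$(1-2\sigma)\,\mathbf 1_{x0}+\sigma\pi_i+\sigma\pi_j .$$
Player $i$ is promoted on the support of $\pi_i$ and absent from the other new nodes, and likewise for $j$. Every other player present at $x$ keeps its status and distributes its mass in the same way as the weight. This preserves (4).

2. *Escape.* Take each frontier node at which neither $i$ nor $j$ is present, including $x0$. Move it to an extension $y'$ of length $D$ that minimizes the sum of the enumerated scores of the noticed programs. We call $y'$ an *escape* from each program noticed in this duel.

The construction is computable uniformly in $C$. So if $Q_a$ is a measure, then
$$K_U(Q_a)\le\log m+2\log\log C+O(1),$$
where the constant depends only on $U$ and $(\alpha_t)$. Fix $C$ so large that this bound is at most $\log(Cm)=-\log w$.

Suppose some duel never stops. Then all the mass of its two players is pushed down forever, so $Q_i$ and $Q_j$ are measures. Since $wQ_i(x)=wQ_j(x)=\ell(x)$, their shortest programs satisfy the hypothesis of Lemma 5, and the theorem follows.

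So assume that every duel stops. Each path meets at most $Gm$ stations and each split is finite. Hence the construction ends after finitely many duels, with all nodes in generation $G$. We derive a contradiction. For a set $\mathcal X$ of stations, write $\ell(\mathcal X):=\sum_{x\in\mathcal X}\ell(x)$.

The idea is as follows. The stakes add up to far more than the total weight of all programs, so the machine has to reuse programs. The escapes ensure that a program can be reused over many generations only by following one of two fixed players. Each deviation then costs it a fixed fraction of its Hellinger affinity with that player.

*Claim 1: The stations of each generation $g<G$ have total stake at least $1/(4C)$.* Draw a path through the finished construction according to $\mu$. A player *reaches* generation $g$ if it is present when the path enters that generation. Given the path up to that entry, each paired player reaches generation $g+1$ with probability $\sigma$. Two distinct players both do so with probability at most $\sigma^2$.

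Let $N_g$ be the number of players that reach generation $g$. Then
$$\mathbb E N_{g+1}=2\sigma\,\mathbb E\lfloor N_g/2\rfloor\ge\sigma(\mathbb EN_g-1).$$
By induction, the total stake of generation $g$ is
$$w\sigma^{-g}\,\mathbb E\lfloor N_g/2\rfloor\ge\frac w2\Big(m-\sum_{k\le g}G^k\Big)\ge\frac{wm}4=\frac1{4C}.$$

Next we cut each program at its escapes. A *piece* is a pair $(p,y)$, where $y$ is $\epsilon$ or an escape from $p$. Its *mass* is $R_p(y)$. Its *region* consists of the strings $x\sqsupseteq y$ for which no escape $y'$ from $p$ satisfies $y\sqsubset y'\sqsubseteq x$. A station is *charged* to the piece if it lies in the region and $p$ was noticed in its duel. Thus a station is charged to exactly one piece of each program noticed there.

When a piece is fixed, $M$ denotes its mass, and $R$ denotes the function equal to $R_p$ on its region and to $0$ elsewhere. This function satisfies the semimeasure inequality on the extensions of $y$. Every charged station has $R(x)>\kappa\ell(x)$.

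*Claim 2: The masses of all pieces sum to at most $2$.* The pieces $(p,\epsilon)$ contribute at most $1$. In the $\tau$-th escape step, each moved node has at least $2^{\tau+1}$ extensions of length $D$. So the enumerated scores of the noticed programs at the chosen extensions total at most $2^{-\tau-1}$. The part of their scores at depth $D$ not yet enumerated totals at most $\zeta=2^{-\tau-1}$. Summing over $\tau$ gives the claim.

*Claim 3: Let $x$ and $x'$ be charged to the same piece, with the duel at $x$ earlier. Then a member of the pair dueling at $x$ reaches the generation of $x$ on the path to $x'$. If $x\sqsubset x'$, then $x1\sqsubseteq x'$.* Let $y'$ be an escape created by the duel at $x$. It is not a prefix of $x$, so it is not a prefix of the root of the piece. Hence no extension of $y'$ lies in the region. Therefore $x'$ does not extend $x0$, and it descends from a frontier node at which a member of the pair was present. The generation of that node was at least that of $x$, by the choice of $x$.

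*Claim 4: Let $\mathcal X$ be a set of stations charged to one piece, such that comparable members have the same generation. Let $\mathcal X_0$ be the set of its minimal members. Then $\ell(\mathcal X\setminus\mathcal X_0)\le4\sigma\,\ell(\mathcal X_0)$. If all members extend a string $x_0$ of the region, then*
$$\ell(\mathcal X)\le2\ell(\mathcal X_0)\le2R(x_0)/\kappa.\tag{5}$$
By Claim 3, the immediate successors of $x$ in $\mathcal X$ form a prefix-free set of extensions of $x1$. Their weights total at most $2\sigma\mu(x)$, so their stakes total at most $2\sigma\ell(x)$. Summing the geometric series gives the first assertion. For (5), use $\ell<R/\kappa$ on the prefix-free set $\mathcal X_0$.

*Claim 5: In each generation, the duels stopped by expense have total stake at most $1/(8C)$.* Fix a piece, and let $\mathcal X$ be the set of stations of this generation charged to it. By Claim 4 and $4\sigma B\le\kappa$,
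$$\sum_{x\in\mathcal X}\min\{R(x),B\ell(x)\}\le M+4\sigma B\,\ell(\mathcal X_0)\le M+\frac{4\sigma B}{\kappa}M\le2M .$$
By Claim 2, the sum over all pieces is at most $4$. A duel at $x$ stopped by expense contributes at least $B\ell(x)$ to this sum. So these duels have total stake at most $4/B=1/(8C)$.

Now fix a piece with program $p$. Let $\mathcal D$ be the set of stations charged to it whose duel was stopped by a deviation of $p$.

*Claim 6: Let $x_0\in\mathcal D$ and let $a$ be a player. The stations of $\mathcal D$ that extend $x_0$ and at which $a$ is present have total stake at most $16R(x_0)/(\delta^2\kappa)$.* Consider the tree of all stations at which $a$ is present, and put
$$\Phi(x):=\sqrt{R(x)\,wQ_a(x)}.$$
By the Cauchy–Schwarz inequality, the values of $\Phi$ at the children of a station $x\sqsupseteq x_0$ sum to at most $\Phi(x)$. If $x\in\mathcal D$, they sum to at most $(1-\delta^2/8)\Phi(x)$. To see this, distinguish two cases.

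- If $a$ duels at $x$, let $d$ be the level of the deviation and $r:=R_p/R_p(x)$. The children of $x$ are longer than $d$. Summing over the extensions of $x$ of length $d$,
$$\sum\sqrt{r\pi_a}\le1-\tfrac12\sum(\sqrt r-\sqrt{\pi_a})^2\le1-\tfrac18\Big(\sum|r-\pi_a|\Big)^2\le1-\delta^2/8 .$$
- Otherwise $Q_a(x1)=2\sigma Q_a(x)$. By the proof of Claim 3, $R$ vanishes at the stations extending $x0$. So the factor is at most $\sqrt{2\sigma}\le1-\delta^2/8$.

Telescoping gives, for every station $x_1\sqsupseteq x_0$ of this tree,
$$\frac{\delta^2}8\sum_{x\in\mathcal D,\ x\sqsupseteq x_1,\ a\text{ present}}\Phi(x)\le\Phi(x_1).\tag{6}$$

Divide the stations of the claim into two classes, according to whether $a$ is waiting or promoted. By (4), on each class $wQ_a=\rho\ell$ for a constant $\rho$, and therefore
$$\sqrt{\rho\kappa}\;\ell\le\Phi\le\sqrt{\rho/\kappa}\;R .$$
By (6), the members of a class extending one of its minimal members $x_1$ have total stake at most $8R(x_1)/(\delta^2\kappa)$. Sum over the minimal members and over the two classes.

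*Claim 7: $\ell(\mathcal D)\le50M/(\delta^2\kappa)$.* Let $x_0$ be a minimal member of $\mathcal D$, of generation $g$. For each generation $t$ containing a station charged to the piece, let $A_t$ be the pair dueling at the earliest such station. Let $h$ be the least such generation with $h\ge g+3$. If there is none, only generations $g,g+1,g+2$ occur below.

Every $x\in\mathcal D$ extending $x_0$, of generation $t$, falls under one of four cases.

(i) *$t\in\{g,g+1,g+2,h\}$.* By (5), these stations have total stake at most $8R(x_0)/\kappa$.

(ii) *A member of $A_h$ is present at $x$.* By Claim 6, these stations have total stake at most $32R(x_0)/(\delta^2\kappa)$.

(iii) *A member of $A_h$ reaches generation $t$ on the path to $x$, but none is present at $x$.* On each path this happens in at most one generation. So (5) bounds the total stake by $2R(x_0)/\kappa$.

(iv) *$t>h$, and no member of $A_h$ reaches generation $t$ on the path to $x$.* By Claim 3, some $a\in A_h$ reaches generation $h$ on this path. Also some $b\in A_t$ reaches generation $t$, either by Claim 3 or because $A_t$ duels at $x$. Necessarily $a\ne b$. Both players survive generations $g+1$ and $g+2$, and $b$ also survives generations $g+3,\dots,t-1$. There are at most four choices of $(a,b)$, so given $x_0$ this event has $\mu$-probability at most
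$$4\sigma^4\sigma^{t-g-3}=4\sigma^{t-g+1}.$$
For fixed $t$, the minimal stations in this case therefore have total stake at most $4\sigma\ell(x_0)$. By Claim 4, and since there are at most $G$ values of $t$, the whole case contributes at most $8\sigma G\ell(x_0)\le8R(x_0)/\kappa$.

The four bounds add up to at most $50R(x_0)/(\delta^2\kappa)$. Summing over the minimal members $x_0$ proves the claim.

By Claims 1 and 5, the duels stopped by deviation have total stake at least $G/(8C)$. By Claims 2 and 7, their total stake is at most $100/(\delta^2\kappa)$. This contradicts the choice of $G$. ∎

**Remark 7 (The tolerance must vanish).** Theorem 6 fails for a constant tolerance $\alpha>0$. Along a computable sequence every score is nonincreasing, and the point mass on the sequence keeps the top score bounded away from $0$. So only finitely many programs ever lead. One with the largest limiting score is eventually within $\alpha$ bits of the optimum.

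## 5 Martingales That Stop Oscillating

Leike and Hutter [LH14, Sec. 5] used the observation that a nonnegative martingale risks failure each time it has to make up a gap, with a risk proportional to the gap. We create gaps of size about $1/k$ on purpose. These are not summable, so only finitely many of them can be closed. Their squares are summable, so we can afford to create all of them.

**Lemma 8 (Betting on selected steps).** *Let $S$ and $N$ be total rational measures, let $v$ be $N$-random, and put $X_t:=S(v_{1:t})/N(v_{1:t})$.*

(a) *For every decidable set $H$ of strings, the products $\prod_{s<t,\ v_{1:s}\in H}X_{s+1}/X_s$ are bounded in $t$.*

(b) *If $\limsup_t X_t>0$, then $v$ is $S$-random.*

*Proof.* For (a), apply Theorem 3(a) to the measure that uses the conditional probabilities of $S$ on $H$ and those of $N$ elsewhere.

For (b), choose a rational $c>0$ with $X_t\ge2c$ infinitely often. Suppose also $X_t\le c$ infinitely often. Let $H$ select the steps from each visit to $(0,c]$ until the next visit to $[2c,\infty)$. Each such stretch at least doubles the product, contradicting (a). So $\inf_tX_t>0$, and Theorem 3(a) applies. ∎

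**Theorem 9 (Separating perturbation).** *Let $P_1,P_2,\dots$ be a computable sequence of partial rational measures, and let $w_1,w_2,\dots$ be a computable sequence of positive rationals. There is a computable sequence of partial rational measures $S_e\ge P_e/2$, with $S_e$ total iff $P_e$ is total, that has the following property.*

*Let $e\ne f$, let $S_e$ and $S_f$ be total, and let $v$ be noncomputable and random for both. Then*
$$w_eS_e(v_{1:t})-w_fS_f(v_{1:t})$$
*is either positive for all large $t$ or negative for all large $t$.*

*Proof.* Run all the $P_e$ in parallel, so that one level of one of them appears at a time. Whenever $P_e$ outputs a level, we define the same level of a partial rational measure $F_e$ and put $S_e:=(P_e+F_e)/2$.

Each pair $\{e,f\}$ has a state at every string where both are defined. The state consists of a counter $k$ and a mode, *push* or *wait*. At $\epsilon$ it is $(1,\text{push})$. On each level, the member of the pair that defines the level later is responsible for pushing.

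Suppose $P_e$ outputs level $t+1$, and let $|u|=t$. Let $a$ be the rare symbol of $P_e$ at $u$, let $\bar a$ be the common symbol, and put $h:=P_e(a\mid u)\le1/2$. Let $I$ be the finite set of $f\ne e$ that have already defined level $t+1$ and for which $\{e,f\}$ is in push mode at $u$. For $f\in I$, with counter $k_f$, put
$$\theta_f:=\frac{2^{-f-3}}{k_f},\qquad\theta:=\sum_{f\in I}\theta_f\le\frac18 .$$
For a rational $b\in[-\theta,\theta]$ to be chosen, set
$$F_e(ua):=(1+b)hF_e(u),\qquad F_e(u\bar a):=F_e(u)-F_e(ua).$$

If $I$ is empty, then $b=0$. Otherwise, for each $f\in I$, exactly one real value $b_f$ would make $w_eS_e(ua)=w_fS_f(ua)$. The intervals $|b-b_f|<\theta_f/2$ have total length $\theta<2\theta$, so we can choose $b$ outside all of them. Then
$$|w_eS_e(ua)-w_fS_f(ua)|\ge w_e\theta_fF_e(ua)/8\qquad\text{for all }f\in I.\tag{7}$$
These pairs switch to wait mode at $ua$ and stay in push mode at $u\bar a$. A waiting pair returns to push mode, with its counter increased by one, at the first string where its difference is zero or has changed sign.

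*Claim 1: Along any sequence, the numbers $b^2$ used by $e$ at steps where its rare symbol occurs sum to at most $1/32$.* By Cauchy–Schwarz,
$$b^2\le\theta^2\le\sum_{f\in I}\frac{2^{-f}}{64k_f^2}.$$
Such a step ends the push phase of $\{e,f\}$ for every $f\in I$. So each combination $(f,k_f)$ occurs at most once, and $\sum_kk^{-2}\le2$ gives the claim.

*Claim 2: If $v$ is $S_e$-random, then $F_e/S_e$ is bounded away from $0$ along $v$.* This is in the spirit of Vovk's criterion [Vov87]. Let $W(u)$ be the product of $1-8b^2$ over the steps of $u$ at which the rare symbol occurs. By Claim 1, $W\ge3/4$.

We check that $WP_e^2/F_e$ is a semimeasure. Put $b':=bh/(1-h)$, so that $|b'|\le|b|$ and $(1-h)b'^2\le hb^2$. The sum of its values at the two children, divided by its value at $u$, is
$$\frac{h(1-8b^2)}{1+b}+\frac{1-h}{1-b'}\ \le\ 1+4hb^2-\frac{8hb^2}{1+b}\ \le\ 1 .$$
Here we used $1/(1+z)\le1-z+2z^2$ for $|z|\le1/8$.

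By Theorem 3(a), $P_e^2/(F_eS_e)$ is bounded along $v$. With $Y:=F_e/P_e$, this quantity is $2/(Y(1+Y))$. So $Y$ is bounded away from $0$, and so is $F_e/S_e=2Y/(1+Y)$.

Now fix $e$, $f$, and $v$ as in the theorem.

*Claim 3: Every push phase of $\{e,f\}$ along $v$ ends.* Otherwise, from some point on, each symbol of $v$ is the common symbol of whichever of $P_e$ and $P_f$ defines that level later. This rule computes $v$.

*Claim 4: Some wait phase of $\{e,f\}$ along $v$ never ends.* Suppose they all end. By Claim 3 there are infinitely many. Let $Z_k$ be the value of
$$\frac{|w_eS_e-w_fS_f|}{w_eS_e+w_fS_f}$$
at the start of the $k$-th one. By Theorem 3(a), $S_e/S_f$ is bounded away from $0$ and $\infty$ along $v$. So (7) and Claim 2, applied to whichever member pushed, give $Z_k\ge c/k$ for a constant $c>0$.

The sequence $v$ is random for $N:=(w_eS_e+w_fS_f)/(w_e+w_f)$. During the $k$-th wait phase, the member that is behind increases its share of $w_eS_e+w_fS_f$ from $(1-Z_k)/2$ to at least $1/2$. Its ratio to $N$ thus grows by a factor of at least $1/(1-Z_k)$. Apply Lemma 8(a) to $S_e$ and the wait phases in which $e$ is behind, and likewise to $S_f$. We obtain $\prod_k(1-Z_k)^{-1}<\infty$, which contradicts $Z_k\ge c/k$.

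During an endless wait phase the difference is nonzero and keeps its sign. ∎

## 6 The Best and the Worst Machine

Fix a universal machine $V$ and enumerate its programs without repetition as $p_1,p_2,\dots$. Put $w_e:=2^{-|p_e|}$, and let $P_e$ be the rational version of $V_{p_e}$ from Lemma 4. Both machines below simulate $V$ after a fixed prefix, so they are universal.

**Theorem 10 (A machine that identifies).** *There is a universal machine $U$ such that, for every noncomputable sequence $v$, the following are equivalent.*

(a) *$v$ is random for some computable measure.*

(b) *$\mathrm{MDL}_U$ settles on $v$.*

*In this case the minimizer is eventually unique, and $v$ is random for it. In particular, $\mathrm{MDL}_U$ converges almost surely under every atomless computable measure.*

*Proof.* Take the $S_e$ from Theorem 9 and define
$$U_{0p_e}:=S_e,\qquad U_{1^5p_e}:=V_{p_e}.$$
If $p_e$ is total, then $S_e$ is positive and $S_e\ge V_{p_e}/8$. So $0p_e$ strictly beats $1^5p_e$ everywhere, and only programs $0p_e$ can lead.

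Assume (a). By Lemma 4 and Theorem 3(a), $v$ is random for a total rational measure $P$. Put $c:=2^{-K_U(P)}$. Every leading score is at least $cP$. The sets
$$\{z: R_p(z_{1:t})>cP(z_{1:t})/2\text{ for some }t\}$$
are uniformly effectively open and have $P$-measure at most $2^{1-|p|}/c$. By Theorem 3(c), only finitely many programs ever lead along $v$.

If $0p_e$ leads infinitely often, then $\limsup S_e/P>0$ along $v$, so $v$ is $S_e$-random by Lemma 8(b). By Theorem 9, two different programs cannot both lead infinitely often. Hence one program is eventually the only leader, and $v$ is random for its measure.

Conversely, suppose $Q$ is a minimizer for all large $t$. The point mass on $v_{1:t}0^\omega$ has complexity at most $\mathit{KP}(v_{1:t})+O(1)$. Comparing $Q$ with it gives $-\log Q(v_{1:t})\le\mathit{KP}(v_{1:t})+O(1)$. So $v$ is $Q$-random by Theorem 3(b). ∎

The converse direction works for any universal machine. So on noncomputable sequences no machine does better than this one, and by Theorem 6 the word "noncomputable" cannot be dropped.

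**Theorem 11 (A machine that identifies nothing).** *There is a universal machine $U$ such that $\mathrm{MDL}_U$ settles on no infinite sequence.*

*Proof.* For $b\in\{0,1\}$, let $d^b_0:=1$. Let $d^b_{k+1}:=2^{-k-1}$ if $k\equiv b\pmod 2$, and $d^b_{k+1}:=d^b_k$ otherwise. Both sequences are nonincreasing, and $d^0_k-d^1_k$ strictly alternates in sign for $k\ge1$.

Fix $e$ and a string $u$ at which $P_e$ is defined. Let $k$ be the number of steps of $u$ that take the common symbol of $P_e$. Let $u^*$ be the longest prefix of $u$ that is empty or ends in a common symbol. Define
$$J^b_e(u):=d^b_{k+1}P_e(u)+(d^b_k-d^b_{k+1})P_e(u^*).$$
The rare child of $u$ has the same $k$ and $u^*$, while the common child $u'$ has $J^b_e(u')=d^b_{k+1}P_e(u')$. So $J^b_e$ is a partial rational measure.

For a string $y=y^*$ with $k$ common symbols, put
$$\beta(e,b,y):=w_e(d^b_k-d^b_{k+1})P_e(y).$$
For fixed $e$ and $k$ these strings are prefix-free, so all the $\beta(e,b,y)$ sum to at most $2$. When $P_e$ is total, let $z(e,y)$ be the sequence that continues $y$ with rare symbols forever. A program for the point mass on it can be found effectively from $(e,y)$. The Kraft–Chaitin theorem [DH10] turns any enumerable list of lengths satisfying Kraft's inequality into a prefix code. Hence there is an integer $c\ge0$ such that this point mass has $V$-complexity at most $c-\log\beta(e,b,y)$.

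Put $\gamma:=2^{-c-5}$ and define
$$U_{0bp_e}:=(1-\gamma)P_e+\gamma J^b_e,\qquad U_{1^6p_e}:=V_{p_e}.$$
Let $v$ be any sequence and let $p_e$ be total. The program $1^6p_e$ is strictly beaten everywhere by $00p_e$. For the programs $0bp_e$ there are two cases.

- If $v$ takes infinitely many common symbols, then $J^b_e=d^b_kP_e$ just after the $k$-th one. So $00p_e$ and $01p_e$ each strictly beat the other infinitely often.
- Otherwise $v=z(e,y)$ for some $y=y^*$, and $P_e(v_{1:t})\to0$. The score of $0bp_e$ tends to $2^{-c-7}\beta(e,b,y)$. The point mass on $v$ has a program with constant positive score at least $2^{-c-6}\beta(e,b,y)$, which eventually beats it.

So no program leads for all large $t$. ∎

## 7 Conclusion

Passing to all computable measures and to Kolmogorov complexity does not cure the inductive inconsistency of MDL. By Theorem 6, every universal machine fails on a sequence that is eventually zero. On noncomputable data the outcome depends on the machine, and Theorems 10 and 11 show that both extremes occur. The good machine uses the data itself to separate competing models. This needs infinitely many rare symbols, which a computable sequence may never supply.

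The proof of Theorem 6 does not tell us which duel lasts forever. It remains open whether a sequence on which ideal MDL oscillates can be computed from an index of the machine.

## A Appendix

*Proof of Lemma 4.* Put $\nu'(u):=(\nu(u)+2^{-|u|})/2$. To define level $t+1$, wait until the enumerated mass of $\nu$ on that level exceeds $1-4^{-t-2}$. Let $r$ be the resulting positive rational lower bounds for $\nu'$ on that level, and set
$$P(a\mid u):=\frac{r(ua)}{r(u0)+r(u1)}.$$

The total mass of $\nu$ on a level is nonincreasing in the level. So all the waits end iff $\nu$ is a probability measure. In that case the error in each $r(ua)$ is at most $4^{-t-2}\le2^{-t-2}\nu'(ua)$. Hence
$$P(a\mid u)\ge(1-2^{-t-2})\,\nu'(a\mid u).$$
Since $\prod_{t\ge0}(1-2^{-t-2})\ge1/2$, we obtain $P\ge\nu'/2\ge\nu/4$. ∎
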